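\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Two Errors, Two Terms:\\
A Short Proof of the Bias Formula for an Imputed Protected Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness audits often replace a missing protected class with a label obtained by thresholding a predicted probability.
Chen, Kallus, Mao, Svacha and Udell expressed the resulting asymptotic bias as three terms, each weighted by a product of two conditional probabilities.
We give a shorter proof of their theorem under the same assumptions.
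Once outcomes are measured from the mean of a group's correctly labeled members, the imputed mean and the true mean are each a single error rate times a single outcome gap.
Their difference is the bias, and the third term of the original formula is absorbed into these two.
The argument also applies unchanged to any number of classes.
\end{abstract}

\section{Introduction}

A lender may have to compare approval rates across races without having recorded the race of its applicants.
A common remedy is to predict race from surname and address \cite{elliott}, keep the predictions that are confident enough, and compare the predicted groups.
The comparison is biased in general, even with unlimited data.

\subsection{Explaining the bias from imputed class membership}

Chen et al.\ \cite{chen} determined this bias exactly.
Their main result, Theorem 3.3 of \cite{chen}, relates it to outcome variation within and across ranges of the proxy probability.
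Their proof writes the true mean and the imputed mean as quotients with different denominators, and leaves to the reader the algebra that turns the difference into three terms.
A secondary result, their Theorem 3.1, treats an estimator that weights by the probabilities.

Related formulas have since been derived under restrictions on the outcome.
Xin, Hooker and Huang \cite[\S3.2]{xin} use a linear model with one coefficient per group; correctly labeled units contribute zero in their calculation, as they will in ours.
Chasalow, Dasanaike and Imai \cite[\S2.1]{chasalow} assume that outcome and name are independent given race and geography.
The theorem of \cite{chen} makes neither restriction, and the original proof is the only proof of it that we know.

Our tools are classical.
In survey sampling, nonresponse bias is the nonresponse rate times the gap between respondents and nonrespondents \cite[Ch.~13]{cochran}.
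Our proof amounts to using this identity twice with the same set of ``respondents.''
Venkataramani, Manski and Mullahy \cite[\S3.1]{vmm} likewise apply the law of total probability to each of two classifications, in order to obtain identification bounds.

\paragraph{Main results}
The theorem is due to \cite{chen}, and its original proof is already elementary.
Our contribution is to remove the computation from that proof.

\begin{enumerate}
\item We prove the full theorem (Theorem \ref{thm:threshold}, Appendix \ref{app:proofs}) by centering the outcome on the overlap of the true group and the imputed group. No quotients are combined and no products are expanded.
\item The proof gives the bias as two terms, one for people wrongly included in the group and one for people wrongly left out. This form remains exact for a multiclass protected attribute (Appendix \ref{app:multi}).
\end{enumerate}

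\section{Measuring the disparity of a binary decision}

We use the setting of \cite{chen}.

\begin{description}
\item[Decision $Y\in\{0,1\}$] equals $1$ when the outcome is favorable.
\item[Protected class $A\in\{a,b\}$] is unobserved. For a class $u$, the other class is $u^c$.
\item[Proxy $Z$] is observed, and the probabilities $p_u(Z)=\pr(A=u\mid Z)$ are known.
\end{description}

The data are independent copies $(Y_i,Z_i)_{i=1}^N$ of $(Y,Z)$, and $\ind$ denotes an indicator.

\begin{definition}
The \emph{mean group outcome} is $\mu(u)=\expect[Y\mid A=u]$, and the \emph{demographic disparity} is $\delta=\mu(a)-\mu(b)$.
\end{definition}

\subsection{Thresholded estimator}

\begin{definition}
Fix $q\in[\frac12,1)$.
Put $\hat A=u$ if $p_u(Z)>q$, which holds for at most one $u$, and put $\hat A=\mathrm{NA}$ if there is no such $u$.
The \emph{thresholded estimators} are
\[
\hat\mu_q(u)=\frac{\sum_{i=1}^N\ind(\hat A_i=u)Y_i}{\sum_{i=1}^N\ind(\hat A_i=u)},
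\qquad
\hat\delta_q=\hat\mu_q(a)-\hat\mu_q(b).
\]
\end{definition}

Statements about $\hat\mu_q(u)$ presuppose $\pr(\hat A=u)>0$, since otherwise the estimator is almost surely $0/0$.
We may then condition on being a correctly labeled member of $u$, because
$\pr(\hat A=u,A=u)=\expect[p_u(Z)\ind(\hat A=u)]>q\,\pr(\hat A=u)>0$.

\subsection{Weighted estimator}

\begin{definition}
The \emph{weighted estimators} are
\[
\hat\mu_W(u)=\frac{\sum_{i=1}^N p_u(Z_i)Y_i}{\sum_{i=1}^N p_u(Z_i)},
\qquad
\hat\delta_W=\hat\mu_W(a)-\hat\mu_W(b).
\]
\end{definition}

\subsection{Toy example}

The whole argument can be seen in Example 2.7 of \cite{chen}.

\begin{example}
Let $Z$ be the neighborhood and $q=\frac12$, with these head counts and approval rates:
\begin{center}
\begin{tabular}{lccc}
\toprule
Neighborhood & $A=a$ & $A=b$ & $\hat A$\\
\midrule
high income & 70 (70\%) & 30 (80\%) & $a$\\
low income  & 30 (20\%) & 70 (30\%) & $b$\\
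\bottomrule
\end{tabular}
\end{center}
Start from the 70 correctly labeled members of $a$.
To form the imputed group, add 30 people whose approval rate is 10 points higher; the mean rises by 3 points.
To form the true group, add instead 30 people whose rate is 50 points lower; the mean falls by 15 points.
The starting point is the same, so the bias is $3-(-15)=18$ points.
\end{example}

\section{Bias of the two estimators}\label{sec:bias}

\subsection{Weighted estimator}

We include the secondary theorem of \cite{chen} for completeness and claim no simplification of it.

\begin{theorem}[{\cite[Theorem 3.1]{chen}}]\label{thm:weighted}
We have $\hat\delta_W-\delta=[\hat\mu_W(a)-\mu(a)]-[\hat\mu_W(b)-\mu(b)]$.
For $u\in\{a,b\}$, almost surely as $N\to\infty$,
\[
\hat\mu_W(u)-\mu(u)\to-\frac{\expect[\cov(\ind(A=u),Y\mid Z)]}{\pr(A=u)}.
\]
\end{theorem}

\subsection{Thresholded estimator}

Imputation can err by including a nonmember of $u$ or by leaving out a member.
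Each error has a rate and an outcome gap.
With $m(u)=\expect[Y\mid \hat A=u,A=u]$, these are
\begin{align*}
\alpha(u)&=\pr(A\ne u\mid\hat A=u), &
\Delta_1(u)&=\expect[Y\mid\hat A=u,A\ne u]-m(u),\\
\beta(u)&=\pr(\hat A\ne u\mid A=u), &
\Delta_2(u)&=\expect[Y\mid\hat A\ne u,A=u]-m(u).
\end{align*}
The event $\hat A\ne u$ includes $\hat A=\mathrm{NA}$.
Since $\{\hat A=u\}=\{p_u(Z)>q\}$ and $\{A\ne u\}=\{A=u^c\}$, the two gaps are exactly those of \cite{chen}.
If an error has probability zero, we set its gap to $0$; every coefficient of that gap below then vanishes.

\begin{theorem}[{\cite[Theorem 3.3]{chen}}, with a two-term form added]\label{thm:threshold}
We have $\hat\delta_q-\delta=[\hat\mu_q(a)-\mu(a)]-[\hat\mu_q(b)-\mu(b)]$.
For $u\in\{a,b\}$, almost surely as $N\to\infty$,
\begin{align}
\hat\mu_q(u)-\mu(u)
&\to\alpha(u)\Delta_1(u)-\beta(u)\Delta_2(u)\label{eq:two}\\
&=\Delta_1(u)C_1(u)-\Delta_2(u)C_2(u)\nonumber\\
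&\qquad+(\Delta_1(u)-\Delta_2(u))C_3(u),\label{eq:three}
\end{align}
where
\begin{align*}
C_1(u)&=\pr(\hat A=u\mid A=u)\,\pr(A=u^c\mid\hat A=u),\\
C_2(u)&=\pr(A=u\mid\hat A=u)\,\pr(\hat A\ne u\mid A=u),\\
C_3(u)&=\pr(\hat A\ne u\mid A=u)\,\pr(A=u^c\mid\hat A=u).
\end{align*}
\end{theorem}

Expression \eqref{eq:three} is the one stated in \cite{chen}.
The direction of the bias can be read from \eqref{eq:two}.

\begin{corollary}[{cf.\ \cite[Corollary 3.4]{chen}}]\label{cor:sign}
If $\Delta_1(a)$, $-\Delta_2(a)$, $-\Delta_1(b)$, $\Delta_2(b)$ are nonnegative and not all zero, then $\hat\delta_q-\delta$ has a positive limit.
If they are nonpositive and not all zero, the limit is negative.
In either case, $\hat\mu_q(u)$ is asymptotically biased exactly when one of the two gaps of group $u$ is nonzero.
\end{corollary}

\section{Numerical illustration}

The following population has unequal error rates and unclassified members.
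Each cell gives approvals out of applicants, and $q=0.75$.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $z_1$ ($\hat A=a$) & $z_2$ ($\hat A=\mathrm{NA}$) & $z_3$ ($\hat A=b$)\\
\midrule
$A=a$ & 72/80 & 66/110 & 6/10\\
$A=b$ & 14/20 & 41/90 & 27/90\\
\bottomrule
\end{tabular}
\end{center}

Direct counting gives biases of $0.86-0.72=0.14$ for $a$ and $0.33-0.41=-0.08$ for $b$.
Formula \eqref{eq:two} gives the same values:

\begin{center}
\begin{tabular}{crrrrr}
\toprule
$u$ & $\alpha$ & $\Delta_1$ & $\beta$ & $\Delta_2$ & $\alpha\Delta_1-\beta\Delta_2$\\
\midrule
$a$ & $0.2$ & $-0.2$ & $0.60$ & $-0.3$ & $0.14$\\
$b$ & $0.1$ & $0.3$ & $0.55$ & $0.2$ & $-0.08$\\
\bottomrule
\end{tabular}
\end{center}

The same population explains the last sentence of Corollary \ref{cor:sign}, which slightly corrects Corollary 3.4 of \cite{chen}.
As worded there, one strict inequality makes both group estimates strictly biased.
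But suppose that the approved applicants are exactly the members of $b$ in $z_2$.
Then $\Delta_2(b)>0$ and the other three gaps vanish, while $\hat\mu_q(a)=\mu(a)=0$.
The conclusion about $\hat\delta_q$ is unaffected.

\section{Conclusions}

A true group and its imputed version share their correctly labeled members.
Comparing each group with this common part proves the bias theorem of \cite{chen} in a few lines.
It also shows that each outcome gap enters the bias with just one weight, the rate of the corresponding labeling error.

\appendix

\section{Proofs for Section \ref{sec:bias}}\label{app:proofs}

The opening identity of each theorem is a rearrangement of the definitions.
For the limits, fix $u$ and drop it from $m$, $\alpha$, $\beta$, $\Delta_j$ and $C_j$.

\begin{proof}[Proof of Theorem \ref{thm:weighted}, as in \cite{chen}]
The strong law of large numbers gives $\hat\mu_W(u)\to\expect[p_u(Z)Y]/\pr(A=u)$ almost surely.
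The limiting bias is therefore $-\expect[(\ind(A=u)-p_u(Z))Y]/\pr(A=u)$.
Given $Z$, the integrand has mean $\cov(\ind(A=u),Y\mid Z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
By definition, $Y-m$ has mean $0$ on $\{\hat A=u,A=u\}$, mean $\Delta_1$ on the rest of $\{\hat A=u\}$, and mean $\Delta_2$ on the rest of $\{A=u\}$.
These remainders make up fractions $\alpha$ and $\beta$ of their respective groups, so
\[
\expect[Y-m\mid\hat A=u]=\alpha\Delta_1,
\qquad
\expect[Y-m\mid A=u]=\beta\Delta_2.
\]
The strong law, applied to numerator and denominator, gives $\hat\mu_q(u)\to\expect[Y\mid\hat A=u]$ almost surely.
Subtracting the two equations thus proves \eqref{eq:two}.
In \eqref{eq:three}, the coefficients of $\Delta_1$ and $-\Delta_2$ are the same as in \eqref{eq:two}:
\[
C_1+C_3=(1-\beta)\alpha+\beta\alpha=\alpha,
\qquad
C_2+C_3=(1-\alpha)\beta+\beta\alpha=\beta.\qedhere
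\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
By \eqref{eq:two}, the limit of $\hat\delta_q-\delta$ is the sum of the four listed quantities with weights $\alpha(a)$, $\beta(a)$, $\alpha(b)$, $\beta(b)$.
A nonzero gap has positive weight, and terms of the same sign cannot cancel.
The same holds for the two terms of either group.
\end{proof}

\paragraph{Comparison with the original proof}
Let $t,f,n$ be the probabilities of being correctly labeled $u$, wrongly included and wrongly left out, and let $m,m_1,m_2$ be the mean outcomes on these events.
In this notation, the written argument of \cite{chen} reaches
\[
\frac{tm+fm_1}{t+f}-\frac{tm+nm_2}{t+n}
\]
and then states \eqref{eq:three}.
To fill in that step directly, one passes to the denominator $(t+f)(t+n)$, expands the numerator into eight terms, cancels two, and regroups the other six as
$tf\Delta_1-tn\Delta_2+fn(\Delta_1-\Delta_2)$.
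One then factors each of the three coefficients into conditional probabilities.
The proof above needs none of these steps.
The $C_3$ term, which looks like an interaction between the two errors, comes only from the common denominator.

\section{Protected class with more than two values}\label{app:multi}

The proof of \eqref{eq:two} uses only the events $\{A=u\}$ and $\{\hat A=u\}$, the positive probability of their intersection, and the integrability of $Y$.
Hence \eqref{eq:two} holds as written for any number of classes, any integrable outcome, and any fixed labeling rule $\hat A=g(Z)$ with $\pr(\hat A=u,A=u)>0$.
So does \eqref{eq:three}, once $A=u^c$ is read as $A\ne u$.

\end{document}
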